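# Minimax Noise Correction for Latent Distances in Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical squared distance between two rows of a rating matrix overestimates its noiseless counterpart by twice the noise variance. Zhang and Qiu (2025) remove this offset under the assumption that the noise level can be estimated at the rate $(mn)^{-1/2}\pi^{-1}$, where $\pi$ is the sampling probability. We ask how accurately it can in fact be estimated when the scores are an $\alpha$-Hölder function of unobserved $k$-dimensional user and item features. For $m\asymp n$, $\alpha\le1$, $s=\alpha/k$ and $\pi\asymp n^{-\gamma}$ with $0\le\gamma<1$, we show that the minimax error is of order

$$
\frac{\log n}{n\pi}+\min\Bigg\{\bigg(\frac{\sqrt{\log n}}{n^{3/2}\pi}\bigg)^{\frac{2s}{2s+1}},\ \sqrt{\frac{\log n}{n\pi^2}}\Bigg\}+n^{-4s}.
$$

The bounds match up to constants, except on the line $4s+2\gamma=1$, where they differ by at most a factor $(\log n)^{1/6}$. One estimator attains all four regimes without knowing $\alpha$, $k$ or $\pi$. The lower bounds hold for Gaussian noise and uniform features. In particular, the assumed rate is not attainable uniformly over the Lipschitz class in any latent dimension.

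## 1 Introduction

A recommender system predicts the missing entries of a sparse and noisy matrix of ratings. Besides the predictions, it often needs the noise variance $\sigma^2$. This number is the smallest attainable mean squared prediction error, it sets the width of confidence intervals, and it tells how far apart two users with identical tastes will appear.

Two lines of work treat the ratings as a smooth function of latent features. Neighborhood methods compare rows and columns on their common entries and average over those that look alike (Song et al., 2016; Sadhukhan et al., 2024). Block methods fit a piecewise constant matrix by least squares (Gao et al., 2015, 2016; Donier-Meroz et al., 2023). Both aim at the matrix of scores. The radial neighborhood estimator of Zhang and Qiu (2025) belongs to the first line. It smooths with the corrected distances $\widehat d_{u,v}^2-2\widehat\sigma^2$, and each of its three theorems assumes

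$$
|\widehat\sigma-\sigma|=O_p(m^{-1/2}n^{-1/2}\pi^{-1}). \tag{1}
$$

It is not clear whether (1) can hold, or what should replace it. In ordinary regression, the variance is estimated by differencing responses with nearby covariates. Here the covariates are hidden, so neighbors must be selected from the same noisy ratings, and this selection makes them look too similar. Lower bounds face the opposite difficulty. Conditioning on the features, as is done in regression, discards the cost of not knowing them. To our knowledge, the minimax rate for this problem has not been determined.

We make three contributions. First, we extend the row distance to arbitrary groupings of users and items. Each grouping gives an upper confidence bound for the noise variance, and we take the smallest. Second, we bound the risk of this estimator. Whenever $s<1-\gamma$, the bound is polynomially smaller than the known error bound for least squares estimation of the scores. Third, we prove lower bounds that match, logarithms included, away from one critical line. They show that (1) fails over the Lipschitz class by at least a logarithm, and by a power of $n$ when $k(1-\gamma)>1$.

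Section 2 gives the model, the estimator and related methods. Section 3 states the minimax bounds, Section 4 evaluates them in several cases, and Section 5 discusses what remains open. All proofs are in Section 6.

## 2 Method

### 2.1 Latent feature model

There are $n$ users and $m$ items. We observe a set $\Omega\subset[n]\times[m]$ and the ratings

$$
a_{u,i}=z_{u,i}+\epsilon_{u,i},\qquad z_{u,i}=g(\mathbf x_u,\mathbf y_i),\qquad (u,i)\in\Omega .
$$

The set $\Omega$, the user features, the item features and the errors are mutually independent.

**Assumption 1.** Each entry belongs to $\Omega$ independently with probability $\pi$. We have $m\asymp n$ and $\pi\asymp n^{-\gamma}$ for a fixed $\gamma\in[0,1)$.

**Assumption 2.** The $\mathbf x_u$ are i.i.d. on $[0,1]^k$, and so are the $\mathbf y_i$. They are unobserved, and their two laws are arbitrary.

**Assumption 3.** For fixed $\alpha\in(0,1]$ and $L>0$,
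$$|g(\mathbf x,\mathbf y)-g(\mathbf x',\mathbf y')|\le L\max\{\|\mathbf x-\mathbf x'\|_\infty,\|\mathbf y-\mathbf y'\|_\infty\}^\alpha .$$

**Assumption 4.** The errors are i.i.d. with mean zero and variance $\sigma^2$, and $\mathbb E\exp(\epsilon_{u,i}^2/4)\le2$.

Assumption 4 is a sub-Gaussian bound in convenient units. It allows standard normal errors and implies $\sigma^2\le4$. Let $\mathcal M$ be the class of models satisfying Assumptions 1–4, and put $s=\alpha/k$.

Zhang and Qiu derive a bilinear $g$ from a singular value decomposition, and their consistency argument uses it through its Lipschitz property. That property is the case $\alpha=1$, after rescaling the features.

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may depend on the fixed parameters and may change from line to line.

### 2.2 Variance approximation by pooling

Let $\mathcal I_{uv}$ be the set of items rated by both $u$ and $v$. The empirical squared distance is

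$$
\widehat d_{u,v}^2=|\mathcal I_{uv}|^{-1}\sum_{i\in\mathcal I_{uv}}(a_{u,i}-a_{v,i})^2 .
$$

Half of it is the variance estimate obtained by treating $u$ and $v$ as one user. We allow any number of such identifications.

A *pooling* $\mathcal P$ consists of a partition of the users and a partition of the items. A *block* is the product of a user group and an item group. Define

$$
\nu(\mathcal P)=|\Omega|-\#\{\text{blocks that meet }\Omega\},\qquad 
\mu(\mathcal P)=n+m-\#\{\text{user and item groups}\}.
$$

These count the degrees of freedom and the identifications. When $\nu(\mathcal P)\ge1$, let

$$
S(\mathcal P)=\frac1{\nu(\mathcal P)}\sum_{e\in\Omega}(a_e-\bar a_e)^2,\qquad 
\operatorname{bias}(\mathcal P)=\frac1{\nu(\mathcal P)}\sum_{e\in\Omega}(z_e-\bar z_e)^2,
$$

where a bar denotes the average over the observed entries in the block of $e$. A *pair pooling* merges two users $u,v$ and nothing else. It has $\mu=1$, $\nu=|\mathcal I_{uv}|$ and $S=\widehat d_{u,v}^2/2$.

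**Proposition 1.** *Given $\Omega$ and the features, $S(\mathcal P)$ has mean $\sigma^2+\operatorname{bias}(\mathcal P)$. If scores in the same block differ by at most $d$, then $0\le\operatorname{bias}(\mathcal P)\le d^2/2$.*

To select a pooling from the data, we need to control all of them together. Put $J(\mathcal P)=4\mu(\mathcal P)\log(n+m)$ and

$$
\operatorname{pen}(\mathcal P)=\kappa\Bigg\{\sqrt{J(\mathcal P)\bigg(\frac1{\nu(\mathcal P)}-\frac1{|\Omega|}\bigg)}+\frac{J(\mathcal P)}{\nu(\mathcal P)}\Bigg\},
$$

where $\kappa$ is a sufficiently large absolute constant. Let $\bar\sigma^2=|\Omega|^{-1}\sum_{e\in\Omega}\epsilon_e^2$.

**Proposition 2.** *Given $\Omega$ and the features, with probability at least $1-8(n+m)^{-2}$, every pooling with $\nu\ge1$ satisfies*
$$|S(\mathcal P)-\bar\sigma^2-\operatorname{bias}(\mathcal P)|\le\operatorname{bias}(\mathcal P)+\operatorname{pen}(\mathcal P).$$

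The subtraction of $1/|\Omega|$ in the penalty is important. All coarse poolings share the fluctuation of $\bar\sigma^2$, so it need not be paid for in the union bound.

### 2.3 The minimum pooling estimator

We define

$$
\widetilde\sigma^2=\min_{\mathcal P:\ \nu(\mathcal P)\ge1}\{S(\mathcal P)+\operatorname{pen}(\mathcal P)\},\qquad \widehat\sigma^2=\min\{\widetilde\sigma^2,4\},
$$

where an empty minimum is $+\infty$. Restricting the minimum to pair poolings gives an estimator $\widehat\sigma^2_{\rm pair}$, computable in $O(n^2m)$ operations. Proposition 2 immediately gives the following.

**Theorem 1.** *On the event of Proposition 2,*
$$0\le\widetilde\sigma^2-\bar\sigma^2\le2\min_{\mathcal P:\ \nu(\mathcal P)\ge1}\{\operatorname{bias}(\mathcal P)+\operatorname{pen}(\mathcal P)\}.$$
*The same holds when both minima are restricted to pair poolings.*

As a toy example, consider the ratings

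$$
\begin{pmatrix}5&3&\cdot&1\\4&\cdot&2&2\\ \cdot&1&4&\cdot\\2&\cdot&\cdot&5\end{pmatrix}.
$$

Merging users 1 and 2 gives $\nu=2$ and $S=1/2$. Using the groups $\{1,2\}$ and $\{3,4\}$ for both users and items gives $\mu=4$, $\nu=6$ and $S=11/18$. Users 3 and 4 share no item, so their distance is undefined. They still supply two degrees of freedom to the second pooling. This is why the method continues to work when $\pi\ll n^{-1/2}$.

### 2.4 Related methods

Zhang and Qiu (2025) and Sadhukhan et al. (2024) estimate $\sigma^2$ by the mean squared residual of a preliminary fit. The former assume a rate and the latter assert consistency. The usual analysis of such an estimator inherits the mean squared error of the fit. For least squares with $r$ groups on each side, the bounds of Gao et al. (2015, 2016) lead to

$$
r^{-2s}+\frac{r^2}{n^2\pi}+\frac{\log n}{n\pi},\quad\text{whose minimum over } r \text{ is of order}\quad (n^2\pi)^{-\frac s{s+1}}+\frac{\log n}{n\pi}. \tag{2}
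$$

Our analysis replaces $r^2$ by $r\sqrt{n\log n}$.

Using the smallest pairwise distance to recover the noise variance is an idea found in Zeleneev (2020). Minimizing over upper confidence bounds is the principle of intersection bounds (Chernozhukov et al., 2013).

With observed covariates, difference-based estimation is classical (Rice, 1984). Minimax rates were obtained by Wang et al. (2008) for fixed design and by Shen et al. (2020) for random design. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat smoother regression functions under rough designs. From Wang et al. and Shen et al. we take the device of imitating extra noise by random bumps whose heights have Gaussian moments. Our term $n^{-4s}$ follows from that device directly. The other three terms require integrating out the features.

For this we use a truncated second moment, as Banks et al. (2018) do for planted block structures. The logarithm in our first regime has the same origin as the logarithm of the number of groups in their thresholds. We also use the orthogonal expansion familiar from low-degree calculations (Kunisky et al., 2019). We sum all of its terms, so our lower bounds apply to every estimator.

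## 3 Theoretical results

Let $\psi_n$ be the rate displayed in the abstract. Comparing its terms gives four regimes.

| Regime | Range of $s$ | Order of $\psi_n$ |
|---|---|---|
| I | $s\ge1-\gamma$ | $\log n/(n\pi)$ |
| II | $(1-2\gamma)/4<s<1-\gamma$ | $\{\sqrt{\log n}/(n^{3/2}\pi)\}^{2s/(2s+1)}$ |
| III | $(1-2\gamma)/8\le s<(1-2\gamma)/4$ | $\sqrt{\log n/(n\pi^2)}$ |
| IV | $s<(1-2\gamma)/8$ | $n^{-4s}$ |

On the critical line $4s+2\gamma=1$, which separates II from III, we have $\psi_n\asymp n^{-2s}(\log n)^{s/(2s+1)}$.

We begin with three lemmas. Lemma 1 exhibits a good pooling. Lemmas 2 and 3 construct signals that cannot be told apart from noise. In both, the features are uniform on $[0,1]^k$, and we compare two laws of the data:

$$
\mathbb P_0:\ g=0,\ \epsilon_{u,i}\sim N(0,1);\qquad\quad \mathbb P_1:\ g=\tau G,\ \epsilon_{u,i}\sim N(0,1-\tau^2).
$$

If $G$ is random, $\mathbb P_1$ is the corresponding mixture. We write TV for total variation distance.

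**Lemma 1.** *There is a pooling $\mathcal P^*$, depending only on the features, such that*
$$\mathbb E\min\{1,\operatorname{bias}(\mathcal P^*)+\operatorname{pen}(\mathcal P^*)\}\le C\psi_n,$$
*where the minimum is read as 1 if $\nu(\mathcal P^*)=0$. If $4s+2\gamma<1$, it can be taken to be a pair pooling.*

**Lemma 2.** *Fix $b_0>0$. Let $\tau\le n^{-b_0}$ and $r=N^k$ for an integer $N\ge16$. There is a random function $G$, bounded by $C$ and $CN$-Lipschitz, such that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$ in each of the following cases. Here $K$ is a sufficiently large constant and $c$ a sufficiently small one.*

*(a) $r=n^{\rho+o(1)}$ for a fixed $\rho\in(1/2,1)$, and $\pi\tau^2\le c\,r\sqrt{\log n}/n^{3/2}$.*

*(b) $Kn\le r\le n^2$, and $\pi\tau^2\le c\sqrt{\log(r/n)/n}$.*

*(c) $r\ge Kn^2$.*

**Lemma 3.** *Let $\tau^2=c\log n/(n\pi)$ with $c$ sufficiently small. There is a deterministic, $Cn^{(1-\gamma)/4}$-Lipschitz function $G$ such that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.*

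These lemmas lead to the main results. Theorem 2 bounds the risk of the proposed estimator, and Theorem 3 shows that no estimator does better.

**Theorem 2.** *We have $\sup_{\mathcal M}\mathbb E|\widehat\sigma^2-\sigma^2|\le C\psi_n$. In regimes III and IV, the same bound holds for $\widehat\sigma^2_{\rm pair}$.*

**Theorem 3.** *If $4s+2\gamma\ne1$, every estimator $\check\sigma^2$ satisfies*
$$\sup_{\mathcal M}\mathbb P\big(|\check\sigma^2-\sigma^2|\ge c\psi_n\big)\ge1/4 .$$
*If $4s+2\gamma=1$, this holds with $n^{-2s}$ in place of $\psi_n$. Both bounds remain true when $\mathcal M$ is restricted to uniform features and Gaussian errors, and when the target is $\sigma$ instead of $\sigma^2$.*

Two consequences concern the distance correction. First, the lower bound is always at least of order $\log n/(n\pi)$, so no estimator satisfies (1) uniformly over $\mathcal M$. Second, when $\gamma<1/2$, a single distance $\widehat d^2_{u,v}$ has sampling error of order $(m\pi^2)^{-1/2}$. The error of the correction can be made uniformly negligible on this scale if and only if $4s+2\gamma>1$. For Lipschitz $g$ and constant $\pi$, this means $k\le3$.

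## 4 Numerical results

The table evaluates the rates for $\alpha=1$. Its entries are computed from the theorems and from (2), and are not simulation results.

| $k$ | Bound (2), $\pi\asymp1$ | Minimax rate, $\pi\asymp1$ | Minimax rate, $\pi\asymp n^{-2/3}$ |
|---|---|---|---|
| 1 | $n^{-1}\log n$ | $n^{-1}\log n$ | $n^{-1/3}\log n$ |
| 2 | $n^{-2/3}$ | $n^{-3/4}(\log n)^{1/4}$ | $n^{-1/3}\log n$ |
| 3 | $n^{-1/2}$ | $n^{-3/5}(\log n)^{1/5}$ | $n^{-1/3}\log n$ |
| 6 | $n^{-2/7}$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-5/24}(\log n)^{1/8}$ |
| 10 | $n^{-2/11}$ | $n^{-2/5}$ | $n^{-5/36}(\log n)^{1/12}$ |

For constant $\pi$, the rate is the same for $k=5,6,7,8$. In this range some two users are nearly identical, and the error comes from measuring their distance and searching for them. From $k=9$ on, even the closest two users differ enough for the bias to dominate.

## 5 Discussion

We have determined how accurately the noise offset in latent distances can be removed under a smoothness assumption alone. Outside regime I, the error is polynomially smaller than the bound (2) for fitting the ratings.

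Several questions remain. On the line $4s+2\gamma=1$, we have determined the power of $n$ but not the power of $\log n$. In regimes I and II, our estimator searches over exponentially many partitions, and we do not know whether a polynomial-time method attains the same rate. Finally, our least favorable functions are nonlinear. Theorem 3 therefore does not rule out (1) for bilinear $g$ of fixed rank. It shows that a justification of (1) must use more than Lipschitz continuity.

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64.

Chernozhukov, V., Lee, S. and Rosen, A. M. (2013). Intersection bounds: estimation and inference. *Econometrica*, 81.

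Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Donier-Meroz, E., Dalalyan, A. S., Kramarz, F., Choné, P. and D'Haultfoeuille, X. (2023). Graphon estimation in bipartite graphs with observable edge labels and unobservable node labels. arXiv:2304.03590.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Annals of Statistics*, 43.

Gao, C., Lu, Y., Ma, Z. and Zhou, H. H. (2016). Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 17.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Annals of Statistics*, 12.

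Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Sadhukhan, T., Paul, M. and Dwivedi, R. (2024). Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48.

Song, D., Lee, C. E., Li, Y. and Shah, D. (2016). Blind regression: nonparametric regression for latent variable models via collaborative filtering. *Advances in Neural Information Processing Systems*, 29.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36.

Zeleneev, A. (2020). Identification and estimation of network models with nonparametric unobserved heterogeneity. Working paper.

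Zhang, Z. and Qiu, Y. (2025). Radial neighborhood smoothing recommender system. arXiv:2507.09952.

## 6 Appendix

### 6.1 Proof of Propositions 1 and 2

Let $Q$ be the orthogonal projection on $\mathbb R^\Omega$ that subtracts block means. It has rank $\nu$, and $S=\|Q(z+\epsilon)\|^2/\nu$. This gives the mean of $S$. A block with $t\ge1$ observed entries contributes $(2t)^{-1}\sum_{e\ne e'}(z_e-z_{e'})^2\le(t-1)d^2/2$ to $\|Qz\|^2$. Summing over blocks proves Proposition 1.

Next put $D=Q/\nu-I/|\Omega|$. Then

$$
S-\bar\sigma^2-\operatorname{bias}=\epsilon^{\mathsf T}D\epsilon+2\langle Qz,\epsilon\rangle/\nu,
$$

with $\operatorname{tr}D=0$, $\|D\|_F^2=1/\nu-1/|\Omega|$ and $\|D\|_{\rm op}\le1/\nu$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian tail bound give, with absolute constants,

$$
|\epsilon^{\mathsf T}D\epsilon|\le C\big(\|D\|_F\sqrt J+\|D\|_{\rm op}J\big),\qquad 
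2|\langle Qz,\epsilon\rangle|\le C\|Qz\|\sqrt J\le\|Qz\|^2+C^2J .
$$

Each fails with probability at most $2\exp(-J)$. A pooling with $\mu$ identifications is specified by a forest with $\mu$ edges, so there are at most $(n+m)^{2\mu}$ of them. The total failure probability is at most $4\sum_{\mu\ge1}(n+m)^{-2\mu}\le8(n+m)^{-2}$. ∎

### 6.2 Proof of Lemma 1

Put $n_*=nm\pi$ and

$$
r_*=\big(n^{3/2}\pi/\sqrt{\log n}\big)^{1/(2s+1)},\qquad\text{so that}\qquad r_*^{-2s}\asymp r_*\sqrt{n\log n}/n_* . \tag{3}
$$

**The case $4s+2\gamma\ge1$.** Here $r_*\to\infty$, $r_*=o(n)$ and $r_*^{-2s}\le C\psi_n$. Divide $[0,1]^k$ into $r=N^k\asymp r_*$ equal cubes, and group users and items by cube. Proposition 1 gives $\operatorname{bias}\le L^2r^{-2s}$.

Condition on the features. Blocks of size at least $nm/(2r^2)\ge2$ contain at least half of all entries. A block of size $t\ge2$ contributes to $\mathbb E\nu$ the amount

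$$
\mathbb E\{\mathrm{Bin}(t,\pi)-1\}_+\ge\tfrac12\pi t\{1-(1-\pi)^{t-1}\}\ge c\pi t\min\{1,\pi t\}.
$$

Hence $\mathbb E\nu\ge cn_*\min\{1,n_*/r^2\}$.

Deleting an observed entry lowers $\nu$ by one if its block contains another observed entry, and otherwise leaves $\nu$ unchanged. There are at most $2\nu$ entries of the first kind, so the Efron–Stein inequality gives $\operatorname{Var}\nu\le2\mathbb E\nu$. Thus $\nu\ge\mathbb E\nu/2$ and $|\Omega|\ge n_*/2$, except with probability at most $C(1/n_*+r^2/n_*^2)\le C\psi_n$. When both hold,

$$
\frac1\nu-\frac1{|\Omega|}\le\frac{\min\{1,r^2/|\Omega|\}}{\nu}\le\frac{Cr^2}{n_*^2},\qquad \frac1\nu\le C\bigg(\frac1{n_*}+\frac{r^2}{n_*^2}\bigg).
$$

Since $J\le Cn\log n$, relation (3) gives $\operatorname{pen}\le C\{r^{-2s}+\log n/(n\pi)\}\le C\psi_n$.

**The case $4s+2\gamma<1$.** Here $\gamma<1/2$ and $\sqrt{\log n/(n\pi^2)}\le C\psi_n$. Merge the two users with the closest features, and call their sup-norm distance $d$. The probability that $n$ i.i.d. points occupy distinct cubes is largest when the cubes are equally likely, by Maclaurin's inequality. Therefore, for every integer $N\ge1$,

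$$
\mathbb P(d>1/N)\le\exp\{-n(n-1)/(2N^k)\}.
$$

This gives $\mathbb Ed^{2\alpha}\le Cn^{-4s}$, which controls the bias.

The pair is chosen independently of $\Omega$, so $\nu\sim\mathrm{Bin}(m,\pi^2)$. Except with probability $4/(m\pi^2)\le C\psi_n$, we have $\nu\ge m\pi^2/2$. Since $\mu=1$, we then have $\operatorname{pen}\le C\sqrt{\log n/(n\pi^2)}$. ∎

### 6.3 A reduction used for Lemmas 2 and 3

In both lemmas $\tau\le n^{-b_0}$ for a fixed $b_0>0$. Fix an integer $q\ge\max\{2,4/b_0\}$. Call a random variable *matched* if it is bounded by a constant and has the first $q$ moments of $N(0,1)$.

Let $\Lambda(z)$ be the density of $N(\tau z,1-\tau^2)$ with respect to $N(0,1)$, viewed as an element of $L^2(N(0,1))$. Mehler's formula states that

$$
\Lambda(z)=\sum_{j\ge0}\tau^j\mathsf h_j(z)\,\mathsf h_j, \tag{4}
$$

where the $\mathsf h_j$ are the orthonormal Hermite polynomials. They satisfy Cramér's bound $|\mathsf h_j(z)|\le2\exp(z^2/4)$. For matched $Z$, it follows that $\|\mathbb E\Lambda(Z)-1\|\le C\tau^{q+1}\le n^{-4}$.

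For $e=(u,i)$, write $G_e=G(\mathbf x_u,\mathbf y_i)$ and $\Delta_e=\Lambda(G_e)-\bar\Lambda_e$, with the following centering.

- In Lemma 2, $G_e$ will be matched conditionally on the features, and $\bar\Lambda_e=\mathbb E\{\Lambda(G_e)\mid\text{features}\}$.
- In Lemma 3, $G_e$ will be matched unconditionally, and $\bar\Lambda_e=\mathbb E\Lambda(G_e)$.

In both cases the function $\Delta_e$ has mean zero under $N(0,1)$, and $\|\Delta_e\|\le C\tau$. For an event $\mathcal G$ determined by the features, define

$$
\mathcal L=\mathbb E\Big[1_{\mathcal G}\prod_{e\in\Omega}\{1+\Delta_e(a_e)\}\Big],
$$

where the expectation is over the features and $G$, with the data fixed.

Replacing every factor $1+\Delta_e$ by $\Lambda(G_e)$ changes the product by at most $(1+n^{-4})^{nm}-1=o(1)$ in $L^1(\mathbb P_0)$. Hence $\|d\mathbb P_1/d\mathbb P_0-\mathcal L\|_1\le\mathbb P(\mathcal G^c)+o(1)$. Since $\mathbb E_0\mathcal L=\mathbb P(\mathcal G)$, we obtain

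$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb P(\mathcal G^c)+\tfrac12(\operatorname{Var}_0\mathcal L)^{1/2}+o(1). \tag{5}
$$

### 6.4 Proof of Lemma 2

**Step 1: the random function.** Fix a Lipschitz function $\phi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\phi(t-j)^2=1$. One is obtained by normalizing the integer translates of $(1-|t|)_+$. Put $\Phi(\mathbf t)=\prod_l\phi(t_l)$ and $\widetilde{\mathbf x}=N(2x_1,x_2,\dots,x_k)$. For $\mathbf b\in\{0,\dots,N-1\}^k$, define

$$
\phi_{\mathbf b}(\mathbf x)=\sum_{\mathbf j\in\mathbb Z^k}(-1)^{j_1}\Phi(\widetilde{\mathbf x}-\mathbf b-N\mathbf j).
$$

At each point at most $2^k$ of these functions are nonzero, and their squares sum to one. The *half shift* $x_1\mapsto x_1+1/2 \pmod 1$ changes the sign of all of them.

Let $\theta_{\mathbf b,\mathbf b'}$ be i.i.d., symmetric and matched. Gauss–Hermite quadrature supplies such a law. Set

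$$
G(\mathbf x,\mathbf y)=\sum_{\mathbf b,\mathbf b'}\theta_{\mathbf b,\mathbf b'}\phi_{\mathbf b}(\mathbf x)\phi_{\mathbf b'}(\mathbf y).
$$

This function is bounded and $CN$-Lipschitz. Each value $G(\mathbf x,\mathbf y)$ is matched, by additivity of cumulants.

Call two users $u,v$ *$t$-close* if $\widetilde{\mathbf x}_u$ and $\widetilde{\mathbf x}_v$ are within sup-norm distance $t$ modulo $N\mathbb Z^k$. Define the same for items. Closeness is invariant under half shifts. For $u\ne v$ and $t\le8$, it has probability $(2t)^k/r$ given $\mathbf x_u$. Two entries are $t$-close if both their users and their items are. A set $H$ of entries is *covered* if each of its entries is 2-close to a different entry of $H$.

All events $\mathcal G$ below depend only on closeness relations.

**Step 2: expansion of the variance.** View $H$ as a bipartite graph, and let $p(H)$ be the number of its edges with an endpoint of degree one. We claim that, with $\eta=C_0\pi\tau^2$ for a constant $C_0$,

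$$
\operatorname{Var}_0\mathcal L\le\sum_{H\ne\emptyset}\eta^{|H|}\,\tau^{2p(H)}\,\mathbb P(\mathcal G,\ H\text{ covered})^2. \tag{6}
$$

Put $\mathcal L_H=\mathbb E[1_{\mathcal G}\prod_{e\in H}\Delta_e(a_e)]$. These functions are orthogonal under the product Gaussian law, and $\mathcal L=\sum_{H\subset\Omega}\mathcal L_H$. Thus $\operatorname{Var}_0\mathcal L=\sum_{H\ne\emptyset}\pi^{|H|}\|\mathcal L_H\|^2$.

If $H$ is not covered, some factor $\Delta_e$ shares no coefficient $\theta$ with the others. The product then has mean zero given the features. We may therefore insert the indicator that $H$ is covered.

For each edge counted by $p(H)$, choose an endpoint of degree one and average over the half shift of its feature. This preserves the indicators and all other factors. It replaces $\Delta_e$ by $\{\Lambda(G_e)+\Lambda(-G_e)\}/2-\bar\Lambda_e$, whose norm is at most $C\tau^2$ by (4). Minkowski's inequality now gives

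$$
\|\mathcal L_H\|\le(C\tau)^{|H|}\tau^{p(H)}\mathbb P(\mathcal G,\ H\text{ covered}),
$$

which proves (6).

**Step 3: sets covered twice.** Take an independent second copy of the features, denoted by primes. Define

$$
F=\sum_H(2\eta)^{|H|}\,1\{H\text{ is covered in both copies}\},
$$

including the empty set. Let $M_t$ be the adjacency matrix of $t$-closeness between distinct entries. Say that the *degree bound $\ell$* holds if each user is 8-close to at most $\ell$ users, itself included, and likewise for items. We claim that if both copies obey this bound and $\eta\ell^2\to0$, then

$$
\log F\le C\eta^2\operatorname{tr}(M_4M_4')+C\eta^4\operatorname{tr}\{M_4^2(M_4')^2\}. \tag{7}
$$

We use a standard counting bound. In a graph of maximum degree $d$, start from a given set of $h$ vertices and attach $t$ new vertices, each by one edge to an earlier vertex. The number of possible resulting edge sets is at most

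$$
\binom{(h+t)d}{t}\le d^{\,t}\exp(h+t). \tag{8}
$$

To see this, explore in breadth-first order and record which of the at most $(h+t)d$ inspected edges are used.

Let $\Gamma$ be the union of the graphs $M_4$ and $M_4'$. Its degrees are at most $2\ell^2$. Each $\Gamma$-component of a twice-covered set is twice covered. Hence $\log F\le\sum(2\eta)^{|H|}$, summed over nonempty, connected, twice-covered sets $H$.

Every such $H$ contains $2j$ distinct entries, for some $j\ge1$, that form a closed walk alternating between $M_4$ and $M_4'$. Indeed, walk in $H$ by moving to a different 2-close entry, alternately in the first and second copies. Stop at the first repetition $e_a=e_b$, where $a<b$.

- If $b-a$ is even, we have the required closed walk.
- If $b-a$ is odd, then $b-a\ge3$, and the steps leaving $e_a$ and entering $e_b$ use the same copy. So $e_{b-1}$ and $e_{a+1}$ are distinct and 4-close in that copy, and $e_{a+1},\dots,e_{b-1}$ form the required closed walk.

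Enlarging this walk to $H$ and applying (8) gives

$$
\log F\le\sum_{j\ge1}(C\eta)^{2j}\operatorname{tr}\{(M_4M_4')^j\}\sum_{t\ge0}(C\eta\ell^2)^t .
$$

For $j\ge2$, the trace is at most $\|M_4M_4'\|_{\rm op}^{j-2}\|M_4M_4'\|_F^2\le\ell^{4(j-2)}\operatorname{tr}\{M_4^2(M_4')^2\}$. Summing the geometric series proves (7).

**Step 4: pairs that are close in both copies.** Let $X$ count the unordered pairs of distinct users that are 8-close in both copies. Let $Y$ be the same count for items. Then

$$
\operatorname{tr}(M_4M_4')\le\operatorname{tr}(M_8M_8')=(n+2X)(m+2Y)-nm=:T(X,Y).
$$

Condition on a first copy that obeys the degree bound. Let $E$ be its graph of 8-close users, with $|E|$ edges. We claim that if $t>0$ and $\ell\exp(3t\ell)/r\to0$, then

$$
\log\mathbb E'\exp(tX)\le C|E|\,t\exp(t)/r, \tag{9}
$$

where $\mathbb E'$ integrates the second copy. The same bound holds for $Y$ with the item graph, and $X,Y$ are conditionally independent.

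Put $\chi_j=\exp[t\min\{\binom j2,\ell j\}]-1$. Then $\exp(tX)\le\prod_U(1+\chi_{|U|})$, where $U$ runs over the components of the graph of pairs counted by $X$. Expand this product, and bound it by the sum over all families of disjoint connected sets. Connectivity events for disjoint sets are independent, so

$$
\log\mathbb E'\exp(tX)\le\sum_{U\subset[n],\ |U|\ge2}\chi_{|U|}\,\mathbb P'(U\text{ is connected}).
$$

By (8), $E$ has at most $|E|\ell^{j-2}\exp(j)$ subtrees with $j$ vertices. Each is present in the second copy with probability $(16^k/r)^{j-1}$. Also $\chi_2\le t\exp(t)$, and $\chi_j\le tj^2\exp\{3t\ell(j-2)\}$ for $j\ge3$. The sum is therefore at most

$$
\frac{C|E|t}{r}\bigg[\exp(t)+\sum_{j\ge3}j^2\big\{C\ell\exp(3t\ell)/r\big\}^{j-2}\bigg],
$$

which proves (9).

**Step 5: case (a).** Let $\mathcal G$ be the degree bound with $\ell=C_1n/r$. For large $C_1$, Chernoff's inequality gives $\mathbb P(\mathcal G)\to1$. With $c$ the constant in the statement,

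$$
\eta^2n\ell^2\le Cc^2\log n,\qquad \eta\ell^2\to0,\qquad \ell^2\le n. \tag{10}
$$

We split the sum (6) at $|H|=(\log n)^3$.

*Large sets.* Their contribution is at most $2^{-(\log n)^3}\mathbb E[1_{\mathcal G}1_{\mathcal G'}F]$. Entrywise, $M_4^2\le\ell^2(I+M_8)$. So the second trace in (7) is at most $\ell^4\{nm+T(X,Y)\}$, and (10) gives

$$
\log F\le C\eta^2T(X,Y)+C(\log n)^2\quad\text{on }\mathcal G\cap\mathcal G'.
$$

Take $t=(2\rho-1)\log n/(4\ell)$. Then $t\to0$ and $\ell\exp(3t\ell)/r=n^{-(2\rho-1)/4+o(1)}\to0$. Since $|E|\le n\ell$, inequality (9) gives $\mathbb E'\exp(tX)\le\exp(tX_0)$ with $X_0=C\ell^2$. Hence $\mathbb E'\exp\{t(X-X_0)_+\}\le2$, and likewise for $Y$.

On $\mathcal G$ we have $X,Y\le Cn\ell$. Therefore

$$
T(X,Y)\le T(X_0,X_0)+Cn\ell\{(X-X_0)_++(Y-X_0)_+\},\qquad T(X_0,X_0)\le Cn\ell^2 .
$$

For small $c$, (10) gives $C\eta^2n\ell\le t$. It follows that $\mathbb E[1_{\mathcal G}1_{\mathcal G'}F]\le4\exp\{C(\log n)^2\}$. The large sets thus contribute $o(1)$.

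*Small sets.* Let $H$ have $h\le(\log n)^3$ edges and $v\le2h$ vertices, and put $p=p(H)$. We may assume that some feature configuration covers $H$. For each such configuration, take a spanning forest of the 2-closeness graph on the vertices of $H$. Let $w$ be the smallest number of edges that occurs. A union bound over forests gives

$$
\mathbb P(H\text{ covered})\le(4^kv^2/r)^w .
$$

There are at most $(n+m)^vv^{2h}$ sets with given $h$ and $v$. Since $\eta\le n^{\rho-3/2+o(1)}$, the sets with given $(h,v,w,p)$ contribute at most $n^{A+o(1)h}$ to (6), where the $o(1)$ is uniform and

$$
A=v+(\rho-\tfrac32)h-2\rho w-2b_0p=-(2\rho-1)A_1-2(1-\rho)A_2-2b_0p,
$$
$$
A_1=h/2+2w-v,\qquad A_2=h+w-v .
$$

In a minimizing configuration, call a vertex *lonely* if it is 2-close to no other vertex of $H$. At most $2w$ vertices are not lonely. An edge at a lonely vertex must be covered by another edge at that same vertex. So lonely vertices have degree at least two, and no edge joins two of them. There are thus at most $h/2$ lonely vertices, and $A_1\ge0$.

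The degree sum shows that $v-h$ is at most half the number of vertices of degree one. This number is at most $2p$. It is also at most $2w$, because such vertices are not lonely. Therefore $v\le h+p$ and $A_2\ge0$. It follows that

$$
2A_2+p=A_1+(h+p-v)+h/2\ge h/2 .
$$

Hence $A\le-\min\{1-\rho,2b_0\}\,h/2$. For each $h$ there are at most $(2h+1)^3$ triples $(v,w,p)$, so the small sets also contribute $o(1)$. By (5), the total variation distance tends to zero.

**Step 6: case (b).** Put $\omega=r/n\in[K,n]$ and $\ell=8\log n/\log\omega$. Let $\mathcal G$ be the event that

- the degree bound $\ell$ holds;
- there are at most $n$ pairs of distinct 8-close users, and at most $n$ such pairs of items;
- $\operatorname{tr}(M_4^4)\le n^2\omega^{-1/2}$.

For large $K$, a given user or item has at least $j$ other 8-close partners with probability at most $(C/\omega)^j\le\omega^{-j/2}$. So the first condition fails with probability $o(1)$. The second fails with probability at most $C/\omega$, by Markov's inequality.

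For the third, let $d_e$ be the degrees in $M_4$. Counting walks of length three gives $\operatorname{tr}(M_4^4)\le\sum_{e,e'}(M_4)_{e,e'}d_ed_{e'}\le\sum_ed_e^3$. Moreover, $d_e=(1+B_1)(1+B_2)-1$ for independent binomial variables with means at most $C/\omega$. Thus $\mathbb Ed_e^3\le C/\omega$. Altogether, $\mathbb P(\mathcal G^c)\le C\omega^{-1/2}+o(1)$.

We have $\eta^2n\le Cc^2\log\omega$ and $\eta\ell^2\to0$. On $\mathcal G\cap\mathcal G'$, we have $T(X,Y)\le Cn(X+Y)$, and the second trace in (7) is at most $n^2\omega^{-1/2}$ by Cauchy–Schwarz. For small $c$, this gives

$$
\log F\le t(X+Y)+C\omega^{-1/2}(\log\omega)^2,\qquad t=(\log\omega)/48 .
$$

Since $\ell\exp(3t\ell)/r=\ell\sqrt n/r\to0$, we can apply (9) with $|E|\le n$. Together with (6), it yields

$$
\operatorname{Var}_0\mathcal L\le\mathbb E[1_{\mathcal G}1_{\mathcal G'}(F-1)]\le\exp\{C\omega^{-1/2}(\log\omega)^2\}-1 .
$$

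The constants $C$ do not depend on $K$. Taking $K$ large in (5) proves case (b).

**Step 7: case (c).** Let $\mathcal G$ be the event that no two distinct users and no two distinct items are 2-close. Then $\mathbb P(\mathcal G^c)\le C/K$. On $\mathcal G$ no nonempty set is covered, so the right side of (6) vanishes. Apply (5). ∎

### 6.5 Proof of Lemma 3

**Step 1: the function.** We first need a symmetric matched law on an interval $[-B,B]$ whose density is bounded away from zero. Restrict the standard normal density to $[-B,B]$. On $[-1,1]$, add the even polynomial of degree at most $q$ that restores the moments of orders $0,\dots,q$. This polynomial tends to zero uniformly as $B\to\infty$, so a large fixed $B$ works.

The quantile function of this law is Lipschitz. Compose it with the piecewise linear map on $[0,1]$ that runs $1/2\to1\to0\to1/2$ with slopes $\pm2$. The result is a Lipschitz function $f_0$ with $f_0(0)=f_0(1)=0$, whose value at a uniform point is symmetric and matched.

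Let $R=\lceil n^{(1-\gamma)/4}\rceil$, and note that $\tau^2\le1/R$. For signs $\varsigma_0,\dots,\varsigma_{R-1}$, define a 1-periodic function $f$ and its autocorrelation by

$$
f(t)=\varsigma_jf_0(Rt-j)\ \text{ on }[j/R,(j+1)/R],\qquad \varrho(t)=\int_0^1f(x)f(x+t)\,dx .
$$

Then $f$ is $CR$-Lipschitz, its value at a uniform point is matched, and $|\varrho|\le1$.

For $1/R\le t\le1-1/R$, the number $\varrho(t)$ is a combination of products $\varsigma_j\varsigma_{j'}$ over at most $2R$ ordered pairs $j\ne j'$. The coefficients are bounded by $B^2/R$. Independent uniform signs therefore give $\mathbb E\int_0^1\varrho^2\le C/R$. Fix signs with $\int_0^1\varrho^2\le C/R$, and set $G(\mathbf x,\mathbf y)=f(x_1+y_1)$. Only first coordinates matter, so we now treat the features as scalars.

**Step 2: the second moment.** Let

$$
\mathcal G=\Big\{\sum_{i,i'\le m}|\varrho(y_i-y_{i'})|\le m^2R^{-1/4}\Big\}.
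$$

The sum has mean at most $m+Cm^2R^{-1/2}$, so $\mathbb P(\mathcal G)\to1$.

Take two independent copies of the features, and write $\xi_u=(x_u,x_u')$ and $\zeta_i=(y_i,y_i')$. Define a kernel $W$ by $\langle\Delta_{u,i},\Delta'_{u,i}\rangle=\tau^2W(\xi_u,\zeta_i)$. By (4), uniformly,

$$
W(\xi,\zeta)=f(x+y)f(x'+y')+O(\tau^2).
$$

Thus $W$ is bounded. Its integral in either argument is exactly zero, because $x+y$ is uniform modulo one when either summand is uniform.

The symmetric integral operator with kernel $f(x+y)$ has a square with kernel $\varrho(y-y')$. Its squared norm is therefore at most $\|\varrho\|_2$. Consequently, as an operator on $L^2([0,1]^2)$,

$$
\|W\|_{\rm op}\le CR^{-1/2}. \tag{11}
$$

In this proof put $\eta=\pi\tau^2=c\log n/n$, and define

$$
\Psi_j(\xi)=\prod_{i\le j}\{1+\eta W(\xi,\zeta_i)\},\qquad U_j=\int(\Psi_j-1)\,d\xi,\qquad V_j=\int(\Psi_j-1)^2\,d\xi .
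$$

For small $c$, we have $0<\Psi_j\le\exp(C\eta m)\le R^{1/16}$. Integrating the ratings, $\Omega$ and the user features gives

$$
\mathbb E_0\mathcal L^2=\mathbb E[1_{\mathcal G}1_{\mathcal G'}(1+U_m)^n]\le\mathbb E[1_{\mathcal G}\exp(nU_m)]. \tag{12}
$$

The squared $L^2(d\xi)$ norm of $\sum_{i\le j}f(x+y_i)f(x'+y_i')$ equals $\sum_{i,i'\le j}\varrho(y_i-y_{i'})\varrho(y_i'-y_{i'}')$. On $\mathcal G$, this is at most $m^2R^{-1/4}$. Since $|\Psi_j-1|\le R^{1/16}|\log\Psi_j|$, it follows that on $\mathcal G$, for every $j\le m$,

$$
V_j^{1/2}\le CR^{1/16}\eta m\,(R^{-1/8}+\tau^2+\eta)\le(\log n)^{-2}. \tag{13}
$$

**Step 3: revealing the items one at a time.** Put $\lambda_j=(m-j)R^{-1/2}$ and $Z_j=nU_j+\lambda_jV_j$. Then $Z_0=0$ and $Z_m=nU_m$. Write $W_j=W(\cdot,\zeta_j)$. Since $\int W_j=0$, direct expansion gives

$$
Z_j-Z_{j-1}=D_j-R^{-1/2}V_{j-1}+\lambda_j\eta^2\|\Psi_{j-1}W_j\|^2,
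$$
$$
D_j=\eta\big\langle(n+2\lambda_j\Psi_{j-1})(\Psi_{j-1}-1),\,W_j\big\rangle .
$$

The last term of the increment is at most $\delta_n/m$, where $\delta_n=C(\log n)^2R^{-3/8}\to0$.

Condition on $\zeta_1,\dots,\zeta_{j-1}$, and suppose that $V_{j-1}\le(\log n)^{-4}$. Then $D_j$ has mean zero. Using $n+2\lambda_j\Psi_{j-1}\le Cn$ and (11), we get

$$
|D_j|\le C(\log n)V_{j-1}^{1/2}\le1,\qquad \mathbb ED_j^2\le C(\log n)^2R^{-1}V_{j-1}\le R^{-1/2}V_{j-1}.
$$

Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp(Z_j-Z_{j-1})$ is at most $\exp(\delta_n/m)$.

Stop the process at the first $j$ with $V_j>(\log n)^{-4}$. The exponential of the stopped process at time $m$ has mean at most $\exp(\delta_n)$. By (13), stopping never occurs on $\mathcal G$. Hence (12) gives $\mathbb E_0\mathcal L^2\le\exp(\delta_n)$. Since $\mathbb E_0\mathcal L\to1$, we have $\operatorname{Var}_0\mathcal L\to0$, and (5) completes the proof. ∎

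### 6.6 Proof of Theorem 2

Both $\widehat\sigma^2$ and $\sigma^2$ lie in $[0,4]$, and truncating $\widetilde\sigma^2$ at 4 cannot increase its error. The event of Proposition 2 and the event $|\Omega|\ge n_*/2$ hold together except with probability $C/n_*$. On their intersection, Theorem 1 gives

$$
|\widehat\sigma^2-\sigma^2|\le|\bar\sigma^2-\sigma^2|+4\min\{1,\operatorname{bias}(\mathcal P^*)+\operatorname{pen}(\mathcal P^*)\}.
$$

On this event the first term has expectation at most $Cn_*^{-1/2}\le C/(n\pi)$. Lemma 1 bounds the second. In regimes III and IV, $\mathcal P^*$ is a pair pooling, so the same argument applies to $\widehat\sigma^2_{\rm pair}$. ∎

### 6.7 Proof of Theorem 3

Suppose that $\tau G$ always satisfies Assumption 3 and that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. The two variances differ by $\tau^2$, and the two standard deviations differ by at least $\tau^2/2$. Under one of the two laws, any estimator misses its target by half the respective difference with probability at least $1/4$. Since $\mathbb P_1$ is a mixture of members of $\mathcal M$, the same is true under some member of $\mathcal M$.

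It remains to choose $\tau$. Fix $b_0>0$ such that $\psi_n\le n^{-2b_0}$ for large $n$. The function of Lemma 2 varies by at most $C\min\{1,Nd\}\le C(Nd)^\alpha$ over a distance $d$. So Assumption 3 holds whenever $\tau^2\le cr^{-2s}$. In each case below, $c$ is sufficiently small.

- **Regime I.** Use Lemma 3. The Lipschitz constant of $\tau G$ tends to zero, so Assumption 3 holds.
- **Regime II.** Take $r\asymp r_*$ from (3) and $\tau^2=cr^{-2s}$. Here $\rho=(3/2-\gamma)/(2s+1)$ lies in $(1/2,1)$, and Lemma 2(a) applies.
- **Regime III.** Fix $1<\rho<\min\{2,(1-2\gamma)/(4s)\}$. Take $r\asymp n^\rho$ and $\tau^2=c\sqrt{\log n/(n\pi^2)}$. Then $\tau^2=o(r^{-2s})$, and Lemma 2(b) applies.
- **Regime IV.** Take $r\asymp n^2$ with $r\ge Kn^2$, and $\tau^2=cn^{-4s}$. Lemma 2(c) applies.
- **The critical line.** Take $r\asymp n$ with $r\ge Kn$, and $\tau^2=cn^{-2s}$. Then $\pi\tau^2\le Cc\,n^{-1/2}$, and Lemma 2(b) applies.

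In regimes I–IV we have $\tau^2\asymp\psi_n$, and on the critical line $\tau^2\asymp n^{-2s}$. All the constructions use uniform features and Gaussian errors. ∎
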